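# Mixed batches prevent mode dropping with few real samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) face a dilemma: discriminators small enough to generalize can be fooled by a generator with very few outputs, while stronger ones reward memorization. We show that the statistical side of this dilemma disappears with *mixed batches*, made of one real sample and many generated ones. Fix $e^S$ tests and $e^S$ feature maps on $d$-bit outputs, each feature map defining a notion of mode. From $O((S+\log(d/\varepsilon))/\varepsilon^2)$ samples of an arbitrary distribution, we train a generator that, with high probability, passes every test up to $\varepsilon$. For every feature map and every $k$, it also shows on average as many distinct modes in $k$ samples as the data would, up to $\varepsilon k$. The result extends to conditional generation with one real output per input. It follows from a bound for finite families of concave batch statistics, whose worst-case sample complexity is optimal and, at fixed sensitivity, independent of the batch size. The price is computational: we protect scale $k$ with batches of size $k$, and prove that a learner which mixes black-box generators cannot avoid drawing many samples.

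## 1. Introduction

A generative model should produce outputs that are both realistic and as varied as the data. GANs (Goodfellow et al., 2014) often fail at the second goal, which is known as *mode dropping*.

Arora et al. (2017) traced this failure to the objective. A class of $e^S$ single-sample discriminators generalizes from about $S/\varepsilon^2$ examples, but for the same reason it is fooled by a generator with about $S/\varepsilon^2$ outputs. Arora & Zhang (2017) asked how to change the objective to prevent this. Rewarding entropy is not enough, since a generator can add irrelevant noise to a few memorized examples. Diversity has to hold for many notions of mode at once, and the data must decide how to trade them off.

Lucas et al. (2018) proposed to give the discriminator a batch of real and generated samples, so that it can compute distributional statistics. This seems to move the difficulty elsewhere. To count a million modes one needs a large batch, and estimating such a count on the data takes a comparable number of real samples (Orlitsky et al., 2016).

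Our starting point is that the count never needs to be estimated. The expected number of distinct modes in a mixed batch is a *concave* function of the proportion of real samples. If inserting a single real sample into a generated batch does not increase it, then replacing the whole batch would not increase it either. One real sample per batch is therefore enough, however large the batch.

We make the following contributions.

- We give a training procedure that matches or exceeds the data on any finite family of concave batch statistics (Theorem 1). It controls mode dropping at all scales, for exponentially many notions of mode, from polynomially many real samples and with no assumption on the distribution (Theorem 2).
- On a finite output space, concave batch statistics approximate all concave Lipschitz functionals (Theorem 3). Ordinary GANs, even collapsed ones, can be combined into a diverse generator if each fools a suitable discriminator (Theorem 4).
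- We prove that the sample complexity is optimal in the worst case, that black-box mixing with few real samples needs many generated ones, and that concavity is necessary in the conditional setting (Section 5).

We do not claim polynomial running time at exponential scales. Our discriminator uses the mixed batches of Lucas et al. with a linear loss, in place of their ratio-prediction loss.

## 2. Related work

Batch statistics were used against mode dropping by Salimans et al. (2016) and by Lin et al. (2018), whose analysis concerns population divergences. Adler & Öktem (2018) pair real and generated outputs in conditional GANs. Gulrajani et al. (2019) argue that evaluation must use large model samples in order to penalize memorization. Bai et al. (2019) escape the dilemma by tailoring the discriminator to a restricted generator class, which has to fit the data. We require no such class. Tolstikhin et al. (2017) and Zhong et al. (2019) boost generators by reweighting real samples.

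Tests that consult the model are the subject of outcome indistinguishability (Dwork et al., 2021). In that line, Hu & Vadhan (2025) use the tangent inequality for concave functions to build one simulator with at least the entropy of the data, for a whole family of entropies. They study circuit size, and their simulator lists the probabilities of all outputs.

Running multiplicative weights against a player who solves a convex problem is a known method, and we claim no novelty for it. Appel & Kosoy (2025) use it to approach, in Hellinger distance, every convex hypothesis that contains the truth. Bousquet et al. (2019) reduce hypothesis selection to being at least as close as the data to every candidate. After Bousquet et al. (2021), the optimal sample size for that problem was obtained with multiplicative weights by Kale et al. (2026) and Aamand et al. (2026).

What is new here, to our knowledge, is the guarantee of Theorem 2, its implementation by mixed batches, the sharp bound for general concave statistics, and the results of Sections 4 and 5.

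## 3. Adversarial learning with one real sample per batch

Let $\mathcal X$ be a countable set of inputs and $\mathcal Y$ a finite set of outputs, and let $\Delta$ be the set of distributions on $\mathcal Y$. A generator is a family $Q=(Q_x)_{x\in\mathcal X}$ in $\Delta$. The data are i.i.d. pairs $(X,Y)$ with $Y\sim P_X$. The unconditional case is $|\mathcal X|=1$. We write $\mathbb E f(X,Q)$ for $\mathbb Ef(X,Z)$ with $Z\sim Q_X$.

Single-sample tests give no protection in this setting. Let $\mathcal F$ be a finite set of $[0,1]$-valued tests, and suppose $\sum_x\Pr(X=x)^2\le 2\varepsilon^2/\log(4|\mathcal F|)$. Draw one output from each $P_x$ and freeze it. By Hoeffding's inequality, the resulting *deterministic* generator passes all tests up to $\varepsilon$ with probability at least $1/2$.

### 3.1. Concave batch statistics

**Definition 1.** A *batch statistic* is a function $u(x;y_1,\dots,y_B)\in[0,1]$ that is symmetric in the $y_i$. Set
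$$U_x(q)=\mathbb E_{Z_1,\dots,Z_B\sim q}\,u(x;Z_1,\dots,Z_B),\qquad U(Q)=\mathbb E\,U_X(Q_X),$$
with independent $Z_i$. The statistic is *concave* if every $U_x$ is concave on $\Delta$. It has *sensitivity* $L\ge1$ if changing one $y_i$ changes $u$ by at most $L/B$.

Single-sample tests are concave with $L=1$. So is the number of distinct modes divided by $B$. The indicator that some sample is correct, known as pass@$B$, is concave with $L=B$.

The *score* of an output $y$ is the effect of inserting it into a generated batch:
$$s_u(Q;x,y)=B\;\mathbb E_{Z_i\sim Q_x}\big[u(x;y,Z_2,\dots,Z_B)-u(x;Z_1,\dots,Z_B)\big].\tag{1}$$
If each sample of a batch is real with probability $\gamma$, the expected statistic is $U((1-\gamma)Q+\gamma P)$. Its slope at $\gamma=0$ is the expected score of a real sample. For concave $u$,
$$U(P)-U(Q)\le \mathbb E\,s_u(Q;X,Y).\tag{2}$$
The left side involves $B$ real outputs for the same input. The right side involves only one.

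### 3.2. The training procedure

Let $\mathcal U$ be a set of $M$ concave statistics of sensitivity $L$, possibly with different batch sizes. Start from weights $w_1(u)=1$ and repeat for $t=1,\dots,n$:

1. *Generator step.* Normalize $w_t$ to a distribution $\lambda_t$. For each $x$, let $Q_{t,x}$ maximize $\sum_u\lambda_t(u)U_x(q)$ over $q\in\Delta$.
2. *Discriminator step.* Take a fresh example $(X_t,Y_t)$. For each $u$, estimate $s_u(Q_t;X_t,Y_t)$ by averaging (1) over $\lceil L\rceil$ independent generated batches. Call the estimate $\hat s_t(u)$, and set $w_{t+1}(u)=w_t(u)(1+\eta\hat s_t(u)/L)$.

The output is the mixture $Q=\frac1n\sum_tQ_t$. Step 1 can be carried out for an input when it is presented, so the law of $X$ need not be known.

**Theorem 1.** *Let $\delta\in(0,1/2)$, $\Lambda=\log(2M/\delta)$, $n\ge L\Lambda$ and $\eta=\sqrt{L\Lambda/(6n)}$. For every data distribution, with probability at least $1-\delta$,*
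$$U(Q)\ge U(P)-10\sqrt{L\Lambda/n}\qquad\text{for all }u\in\mathcal U.$$

Neither $|\mathcal X|$, nor $|\mathcal Y|$, nor the batch sizes appear in the bound. All proofs are in Section 7, and the idea of this one is as follows. At the generator's optimum no output has a positive weighted score, so the total weight does not grow in expectation. A statistic on which the data keeps beating the generator would see its weight grow exponentially, by (2). Scores can be as large as $L$, so a standard analysis would give $L^2$ in place of $L$. We gain the extra factor by applying (2) to a slightly tilted copy of $P$.

The generator may also be confined to mixtures from a given family $\mathcal G$. It is enough that $\mathcal G$ can answer any *fixed* single-sample discriminator.

**Proposition 1.** *Suppose that for each weighted score $f=\sum_u\lambda(u)s_u(Q;\cdot,\cdot)$, an oracle returns $G\in\mathcal G$ with $\mathbb Ef(X,G)\ge\mathbb Ef(X,Y)-\alpha$, where $\alpha\ge0$. Suppose also that $\mathbb Ef(X,G)$, which involves no real output, can be evaluated. Let $B$ be the largest batch size and $\tau\in(0,1]$. Then step 1 can be replaced by at most $1+4BL/\tau^2$ oracle calls. The output is a mixture of members of $\mathcal G$, and Theorem 1 holds with an additional error $\alpha+\tau$.*

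### 3.3. Mode dropping at every scale

A *feature map* is any function $\psi(x,y)$, and we call its values modes. For instance, $\psi$ may give the identity of a face, or the cell of an image in a quantized embedding. With $Z_1,\dots,Z_k$ drawn independently from $Q_X$, and independently of $Y$ given $X$, define
$$N_k^\psi(Q)=\mathbb E\,\#\{\psi(X,Z_1),\dots,\psi(X,Z_k)\},$$
$$m_k^\psi(Q)=\Pr\big[\psi(X,Y)\notin\{\psi(X,Z_1),\dots,\psi(X,Z_k)\}\big].$$
The first quantity measures diversity. The second is the share of real data whose mode is missing from $k$ generated samples.

**Theorem 2.** *Let $\mathcal Y=\{0,1\}^d$ and $\varepsilon,\delta\in(0,1/2)$. Let $\mathcal F$ be a set of at most $e^S$ tests $f(x,y)\in[0,1]$, and $\Psi$ a set of at most $e^S$ feature maps. For every data distribution, mixed-batch training on*
$$n=O\Big(\frac{S+\log(d/(\varepsilon\delta))}{\varepsilon^2}\Big)$$
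*real examples returns a generator $Q$ such that, with probability at least $1-\delta$, for all $f\in\mathcal F$, all $\psi\in\Psi$ and all $k\ge1$:*

*(a) $|\mathbb Ef(X,Q)-\mathbb Ef(X,Y)|\le\varepsilon$;*

*(b) $N_k^\psi(Q)\ge N_k^\psi(P)-\varepsilon k$;*

*(c) $m_k^\psi(Q)\le N_k^\psi(Q)/k+\varepsilon$;*

*(d) if $\psi$ takes at most $R$ values and $Z\sim Q_X$, then, in nats,*
$$H(\psi(X,Z)\mid X)\ge H(\psi(X,Y)\mid X)-\varepsilon\big(2+\log(R/\varepsilon)\big).$$

*The batches have size $O(2^d/\varepsilon)$. If only (a), and (b) and (c) for $k\le B$, are required, batches of size at most $B$ suffice.*

One can take for $\mathcal F$ and $\Psi$ all networks described by $S$ bits. The quantity $S/\varepsilon^2$ is the support size of the generator that fools the tests in Arora et al. (2017). Up to an additive logarithmic term, the same quantity is here the number of examples that rules out such generators.

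To read (b), consider the unconditional case and suppose that no mode of $\psi$ has $P$-mass above $1/K$. Take $k=\lceil\varepsilon K\rceil$, so that $N_k^\psi(P)/k\ge1-\varepsilon/2$. If at most $\varepsilon^2K$ modes carry $Q$-mass $\mu$, then $N_k^\psi(Q)/k\le\varepsilon+1-\mu$. Hence $\mu\le3\varepsilon$, even when $K$ is exponentially larger than $n$. Adding noise to memorized examples does not help the generator, as long as some $\psi\in\Psi$ ignores the noise.

Statement (c) ties the generated modes to the real ones. Once $k$ is large enough that generated samples mostly repeat modes, those modes account for almost all of the real data.

## 4. Concave batch discriminators

### 4.1. Universal approximation of concave functionals

Lucas et al. (2018) prove that averaging networks approximate all continuous symmetric functions of a batch. We show that batch statistics in turn reach all concave Lipschitz functionals of the distribution, while preserving both concavity and sensitivity.

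**Theorem 3.** *Let $V_x:\Delta\to[0,1]$, for $x\in\mathcal X$, be concave and $L$-Lipschitz in total variation, with $L\ge1$. For every $\kappa>0$ there is a concave batch statistic $u$ of sensitivity $L$ with $|U_x(q)-V_x(q)|\le\kappa$ for all $x$ and $q$. Its batch size depends only on $|\mathcal Y|$, $L$ and $\kappa$.*

Theorem 1 therefore applies to any $M$ such functionals. As a consequence, one generator learns the distribution of every feature that can be modelled. Write $d_\psi(Q,Q')$ for the total variation distance between the laws of $\psi(X,\cdot)$ under $Q_X$ and $Q'_X$, averaged over $X$.

**Corollary 1.** *Let $\Psi$ be a finite set of feature maps and $\mathcal H$ a finite set of generators. From $O(\log(|\Psi||\mathcal H|/\delta)/\varepsilon^2)$ examples, mixed-batch training returns $Q$ such that, with probability at least $1-\delta$,*
$$d_\psi(Q,P)\le2\min_{G\in\mathcal H}d_\psi(G,P)+\varepsilon\qquad\text{for all }\psi\in\Psi.$$

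The best $G$ may differ from one feature to another. The unconditional case with $\psi$ the identity is the sample bound of Kale et al. (2026) and Aamand et al. (2026).

### 4.2. Building a diverse generator from ordinary GANs

The procedure of Section 3.2 keeps one weight per statistic. At moderate batch sizes this can be avoided. Freeze the current generator $Q_t$, so that the scores (1) become ordinary single-sample discriminators. Train a new generator $G_t$ against them by any method, and add it to the mixture.

**Theorem 4.** *Let $\mathcal U$ be any family, possibly infinite, of concave statistics with sensitivity $L$ and batch sizes at most $B$. Start from any $Q_0$. Suppose that at each stage $t\ge0$,*
$$\mathbb E\,s_u(Q_t;X,G_t)\ge\mathbb E\,s_u(Q_t;X,Y)-\alpha\qquad\text{for all }u\in\mathcal U,\tag{3}$$
*and set $Q_{t+1}=(1-\gamma_t)Q_t+\gamma_tG_t$ with $\gamma_t=2/(t+2)$. Then for all $T\ge1$ and all $u\in\mathcal U$,*
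$$U(Q_T)\ge U(P)-\alpha-\frac{4BL}{T+2}.$$

Condition (3) is the usual GAN goal. As seen in Section 3, a generator that ignores its noise can meet it. The theorem turns $O(BL/\varepsilon)$ such generators into a diverse one, and makes no claim on the data needed to train them. For $L=1$ and deterministic $G_t$, the order $B/\varepsilon$ is necessary (Section 7.4). The proof is the Frank–Wolfe argument (Jaggi, 2013), with one sequence of iterates serving all the objectives.

## 5. Lower bounds

### 5.1. Real samples

**Proposition 2.** *Let $L,r\ge1$ be integers with $4^r\ge L$, let $M=L4^r$, and let $\varepsilon\le1/110$. In the unconditional setting, there are at most $M$ concave statistics of sensitivity $L$ with the following property. Any learner that, for every $P$, achieves $U(Q)\ge U(P)-\varepsilon$ for all of them with probability $9/10$ needs $\Omega(L\log M/\varepsilon^2)$ examples.*

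For $L=1$ these statistics are single-sample tests. So part (a) of Theorem 2 alone requires $\Omega(S/\varepsilon^2)$ examples, and parts (b) to (d) cost only an additive logarithmic term.

### 5.2. Generated samples

**Proposition 3.** *Let $k$ be a positive multiple of $10$. There are two feature maps for which the following holds in the unconditional setting. A learner has sample access to two generators, one of which equals $P$. It draws $n$ real samples and at most $n'$ samples from each generator, and returns a mixture of the two generators. If on every such instance it satisfies (b) at scale $k$, with $\varepsilon=1/10$ and probability $2/3$, then $n(n+n')\ge k/60$.*

In this model, any method that draws as many generated as real samples needs $\Omega(\sqrt k)$ real ones. By Proposition 1, a constant number suffices when generated samples are unlimited.

### 5.3. Concavity

**Proposition 4.** *Let $u$ be a batch statistic that does not depend on $x$ and is not concave. There are a concave statistic $v$ of batch size $2$ and an $\varepsilon>0$ such that, for every $n$, the following holds on some finite $\mathcal X$. No learner using $n$ examples achieves both $U(Q)\ge U(P)-\varepsilon$ and $V(Q)\ge V(P)-\varepsilon$ with probability $2/3$ for every data distribution.*

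Thus no input-independent statistic can be added to the concave ones in Theorem 1.

## 6. Conclusion

Matching the diversity of a distribution takes far fewer real samples than measuring it. Mixed batches exploit this gap, because for a concave statistic one real sample in a generated batch bounds what a fully real batch would achieve. For finite classes of tests and features, this gives generalization and diversity together. Two questions remain open: which generator families allow the procedure to run efficiently at exponential scales, and whether finite VC dimension can replace finiteness of $\Psi$.

## 7. Supplementary material

### 7.1. Two lemmas on scores

Fix $x$, a concave statistic $u$ of sensitivity $L$ and batch size $B$, and $q=Q_x$. In this subsection we write $U$ for $U_x$ and $s(y)$ for $s_u(Q;x,y)$. By (1), $|s|\le L$ and $\int s\,dq=0$.

**Lemma 1.** *For all $p\in\Delta$ and $\gamma\in[0,1]$,*
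$$\gamma\int s\,dp-\gamma^2BL\;\le\;U((1-\gamma)q+\gamma p)-U(q)\;\le\;\gamma\int s\,dp.$$

*Proof.* Let $\varphi(\gamma)=U((1-\gamma)q+\gamma p)$. Differentiating the product measure and using the symmetry of $u$ gives $\varphi'(0)=\int s\,dp$. The upper bound follows from concavity. Similarly, $\varphi''$ is $B(B-1)$ times the expectation of a second difference
$$u(a,b,\dots)-u(a',b,\dots)-u(a,b',\dots)+u(a',b',\dots),$$
which is at most $2L/B$ in absolute value. Hence $|\varphi''|\le2BL$, and Taylor's formula gives the lower bound. ∎

Taking $\gamma=1$ and averaging over $X$ proves (2).

**Lemma 2.** *For all $p\in\Delta$ and $0<\eta\le1/2$,*
$$\int\frac{s}{1+\eta s/L}\,dp\ge U(p)-U(q)-4\eta.$$

*Proof.* Let $\omega=(1+\eta s/L)^{-1}$, $c=\int\omega\,dp$ and $p'=\omega p/c$. Both $\omega$ and $c$ lie in $[1/(1+\eta),1/(1-\eta)]$. Therefore $|c-1|\le2\eta$ and $p'\ge(1-2\eta)p$.

So $p'$ is a mixture that gives weight $1-2\eta$ to $p$. Since $U$ is concave with values in $[0,1]$, we get $U(p')\ge U(p)-2\eta$. By Lemma 1 applied to $p'$,
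$$\int\omega s\,dp=c\int s\,dp'\ge c\,\big(U(p')-U(q)\big)\ge U(p')-U(q)-2\eta.\qquad∎$$

### 7.2. Proofs of Theorem 1 and Proposition 1

Write $\mathbb E_t$ for the expectation given the rounds before $t$, and $s_t(u)=s_u(Q_t;X_t,Y_t)$. We use step 1 only through the inequality
$$\mathbb E_t\sum_u\lambda_t(u)s_t(u)\le a,\tag{4}$$
for some constant $a\ge0$. For the exact step it holds with $a=0$. Indeed, $\sum_u\lambda_t(u)s_u(Q_t;x,y)$ is the derivative of the maximized function at $Q_{t,x}$ in the direction of $\delta_y$, so it is nonpositive.

Let $\xi_t(u)=\eta\hat s_t(u)/L$, so that $|\xi_t(u)|\le\eta\le1/2$. Given the past and $(X_t,Y_t)$, its mean is $\eta s_t(u)/L$ and its variance is at most $\eta^2/L$.

*The total weight stays small.* Let $W_t=\sum_uw_t(u)$. By (4), $\mathbb E_tW_{t+1}\le W_t(1+\eta a/L)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\log W_{n+1}\le\Lambda+n\eta a/L.$$

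*Each weight records its gains.* Let $g(\xi)=\xi/(1+\xi)$. Then
$$\mathbb E_t\frac1{1+\xi_t(u)}=1-\mathbb E_tg(\xi_t(u))\le e^{-\mathbb E_tg(\xi_t(u))}.$$
So $\exp\big(\sum_t\mathbb E_tg(\xi_t(u))\big)/w_{n+1}(u)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have, for all $u$,
$$\sum_t\mathbb E_tg(\xi_t(u))\le\log w_{n+1}(u)+\Lambda.$$
On the intersection of the two events, the right side is at most $2\Lambda+n\eta a/L$.

*Removing the sampling noise.* On $[-1/2,1/2]$ we have $|g''|\le16$. Expanding around the conditional mean gives
$$\mathbb E_tg(\xi_t(u))\ge\mathbb E_tg(\eta s_t(u)/L)-8\eta^2/L.$$
Multiply by $L/(\eta n)$, sum over $t$, and use $2L\Lambda/(\eta n)=12\eta$. For all $u$,
$$\frac1n\sum_t\mathbb E_t\frac{s_t(u)}{1+\eta s_t(u)/L}\le a+20\eta.\tag{5}$$

*Conclusion.* Apply Lemma 2 at each $x$ with $p=P_x$, and average over $X$. This gives $\frac1n\sum_tU(Q_t)\ge U(P)-a-24\eta$. By concavity, $U(Q)$ is at least the left side. Since $24\eta\le10\sqrt{L\Lambda/n}$, Theorem 1 follows. ∎

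When $L=1$ we have $s/(1+\eta s)\ge s-2\eta$. On the same event, (5) then also gives
$$\frac1n\sum_t\mathbb E_ts_t(u)\le a+10\sqrt{\Lambda/n}.\tag{6}$$

*Proof of Proposition 1.* Let $\Phi=\sum_u\lambda_t(u)U$, and start from any $Q\in\mathcal G$. Call the oracle on the weighted score $f$ of $Q$, and let $G$ be its answer.

If $\mathbb Ef(X,G)\le\tau$, stop and set $Q_t=Q$. Then $\mathbb Ef(X,Y)\le\alpha+\tau$, which is (4) with $a=\alpha+\tau$.

Otherwise replace $Q$ by $(1-\gamma)Q+\gamma G$ with $\gamma=\tau/(2BL)$, and repeat. By Lemma 1, each replacement increases $\Phi$ by at least $\gamma\tau-\gamma^2BL=\tau^2/(4BL)$. As $\Phi\in[0,1]$, there are at most $4BL/\tau^2$ replacements. ∎

### 7.3. Proof of Theorem 2

Let $\varepsilon_0=\varepsilon/3$ and $K=\lceil2^d/\varepsilon_0\rceil$. Let $\mathcal K$ be the set of integers $\lceil(1+\varepsilon_0)^j\rceil\le K$ with $j\ge0$. Take for $\mathcal U$ the tests $f$ and $1-f$ for $f\in\mathcal F$, together with the statistics
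$$u_{\psi,k}(x;y_1,\dots,y_k)=\tfrac1k\,\#\{\psi(x,y_1),\dots,\psi(x,y_k)\},\qquad\psi\in\Psi,\ k\in\mathcal K.$$
All have sensitivity $1$. If $q_z$ is the mass of mode $z$ under $q$, the expectation of $u_{\psi,k}$ is $\frac1k\sum_z(1-(1-q_z)^k)$, which is concave.

We have $\log M=O(S+\log(d/\varepsilon))$, so the stated $n$ makes $10\sqrt{\Lambda/n}\le\varepsilon_0$. We work on the event of Theorem 1, which gives (a) directly.

Fix $\psi$, drop it from the notation, and write $\nu_k=N_k/k$. The increments $N_k-N_{k-1}=\mathbb E\sum_zq_z(1-q_z)^{k-1}$ are nonnegative and nonincreasing. Hence $N_k$ is nondecreasing, $\nu_k$ is nonincreasing, and $N_k-N_{k-1}\le\nu_k$.

*Scales in the grid.* For $k\in\mathcal K$, Theorem 1 gives $\nu_k(Q)\ge\nu_k(P)-\varepsilon_0$. Inserting a sample adds a mode exactly when its mode is absent from the other $k-1$ samples. Therefore
$$\mathbb E_ts_t(u_{\psi,k})=m_{k-1}(Q_t)-\big(N_k(Q_t)-N_{k-1}(Q_t)\big)\ge m_k(Q_t)-\nu_k(Q_t).$$
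Now $m_k$ is convex in the generator and $\nu_k$ is concave. So (6) gives $m_k(Q)\le\nu_k(Q)+\varepsilon_0$.

*Other scales.* For $k\le K$, pick $k'\in\mathcal K$ with $k'\le k\le(1+\varepsilon_0)k'$. Then
$$\nu_k(Q)\ge\frac{\nu_{k'}(Q)}{1+\varepsilon_0}\ge\nu_{k'}(Q)-\varepsilon_0.$$
Since $\nu_k(P)\le\nu_{k'}(P)$ and $m_k\le m_{k'}$, both (b) and (c) hold at $k$ with $2\varepsilon_0$ in place of $\varepsilon$.

For $k\ge K$, every generator has $\nu_k\le2^d/K\le\varepsilon_0$. This gives (b), and also $m_k(Q)\le m_K(Q)\le3\varepsilon_0$, which gives (c). If only $k\le B$ is required, replace $K$ by $\min(K,B)$.

*Entropy.* The series $\sum_{k\ge2}\frac{t^k}{k(k-1)}=t+(1-t)\log(1-t)$ yields
$$-p\log p=\sum_{k\ge2}\frac{1-(1-p)^k-p}{k(k-1)}.$$
Summing over modes and averaging over $X$, the conditional entropy equals $\sum_{k\ge2}(N_k-1)/(k(k-1))$. By (b), $N_k(P)-N_k(Q)\le\min(\varepsilon k,R)$. With $J=\lceil R/\varepsilon\rceil$, the loss in entropy is at most
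$$\sum_{k=2}^J\frac{\varepsilon}{k-1}+\frac RJ\le\varepsilon\big(2+\log(R/\varepsilon)\big).\qquad∎$$

### 7.4. Proofs for Section 4

*Proof of Theorem 3.* Fix $x$ and write $V=V_x$. All constants below depend only on $|\mathcal Y|$, $L$ and $\kappa$. Let $\|h\|=\frac12\|h\|_1$ and $\kappa'=\kappa/6$.

Extend $V$ to the affine hull of $\Delta$ by $a\mapsto\max_{p\in\Delta}(V(p)-L\|a-p\|)$. This extension is concave and $L$-Lipschitz. Convolve it with a smooth probability density supported on $\{h:\sum_yh(y)=0,\ \|h\|\le\kappa'/L\}$. Call the result $F_1$, and set
$$F(a)=\frac{F_1(a)-\kappa'\|a\|_2^2+2\kappa'}{1+3\kappa'}.$$
On $\Delta$, the numerator exceeds $V$ by an amount in $[0,3\kappa']$. So $F\in[0,1]$ and $|F-V|\le\kappa/2$ there. Its Lipschitz constant on $\Delta$ is at most $(L+2\kappa')/(1+3\kappa')\le L$. Its third derivatives are bounded, and $D^2F[h,h]\le-c\|h\|_2^2$ for some $c>0$.

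Define $u(y_1,\dots,y_B)=F(\frac1B\sum_i\delta_{y_i})$. This statistic has sensitivity $L$. Moreover $|U(q)-F(q)|\le\frac L2\sqrt{|\mathcal Y|/B}\le\kappa/2$ for large $B$.

It remains to check concavity. Fix $y_0\in\mathcal Y$, and let $v_y=\delta_y-\delta_{y_0}$ and $A=\frac1B(2\delta_{y_0}+\sum_{i=3}^B\delta_{Z_i})$ with $Z_i\sim q$. For $h$ with $\sum_yh(y)=0$,
$$D^2U(q)[h,h]=B(B-1)\sum_{y,y'}h(y)h(y')\,\mathbb E\,F\Big(A+\frac{v_y+v_{y'}}B\Big).$$
Expand $F$ to second order at $A$. Terms that depend on at most one of $y,y'$ vanish in the sum, and $\sum_yh(y)v_y=h$. Hence
$$D^2U(q)[h,h]=(1-1/B)\,\mathbb E\,D^2F(A)[h,h]+O(\|h\|_2^2/B),$$
which is nonpositive for large $B$. ∎

*Proof of Corollary 1.* For each pair $(\psi,G)$, let $V_x(q)$ be one minus the total variation distance between the laws of $\psi(x,\cdot)$ under $q$ and $G_x$. It is concave and $1$-Lipschitz. Theorems 3 and 1, with $\kappa=\varepsilon/3$, give $d_\psi(Q,G)\le d_\psi(P,G)+\varepsilon$ for all pairs. The triangle inequality concludes. ∎

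*Proof of Theorem 4.* Fix $u$ and let $e_t=U(P)-U(Q_t)-\alpha$. By (3) and (2), $\mathbb E\,s_u(Q_t;X,G_t)\ge e_t$. Lemma 1 then gives
$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_t^2BL.$$
Since $\gamma_0=1$, we have $e_1\le BL\le4BL/3$. If $e_t\le4BL/(t+2)$, then $e_{t+1}\le4BL(t+1)/(t+2)^2\le4BL/(t+3)$. ∎

*Necessity of $B/\varepsilon$ stages.* Let $B\ge2$ and $\varepsilon<1/6$, and let $\psi$ be the identity. Let each $P_x$ be uniform on at least $B/\varepsilon$ outputs, so that $\nu_B(P)\ge1-\varepsilon$. By concavity, a mixture of $T$ deterministic generators has $\nu_B\le\frac TB(1-(1-1/T)^B)$. This bound increases with $T$. For $T\ge B-1$ it is at most $1-(B-1)/(3T)$, by expanding to third order. So reaching $\nu_B(P)-\varepsilon$ requires $T\ge(B-1)/(6\varepsilon)$.

### 7.5. Proofs for Section 5

*Proof of Proposition 2.* Let $\mathcal Y=[L]\times[r]\times\{\pm1\}$, divided into $L$ groups by the first coordinate. For each subset $A$ of a group, take the indicator that one of $L$ samples falls in $A$. Its expectation $1-(1-q(A))^L$ is concave.

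Let $\rho=20e\varepsilon\le1/2$. For $\sigma\in\{\pm1\}^{L\times r}$, set
$$P_\sigma(i,j,b)=\frac{1+\rho b\sigma_{ij}}{2Lr}.$$
Each group has mass $1/L$, and $t\mapsto1-(1-t)^L$ has slope at least $L/e$ on $[0,1/L]$. A successful $Q$ therefore has $Q(A)\ge P_\sigma(A)-e\varepsilon/L$ for every $A$. Summing over the groups gives $\mathrm{TV}(Q,P_\sigma)\le e\varepsilon$.

Estimate $\sigma_{ij}$ by the sign of $Q(i,j,1)-Q(i,j,-1)$. Each error contributes at least $\rho/(2Lr)$ to the total variation. On success, at most a tenth of the signs are wrong. So the expected fraction of errors is at most $1/5$.

On the other hand, flipping one sign gives a Kullback–Leibler divergence of $\frac{\rho}{Lr}\log\frac{1+\rho}{1-\rho}\le\frac{3\rho^2}{Lr}$ per sample. For uniform $\sigma$, Pinsker's inequality shows that each sign is wrong with probability at least $\frac12\big(1-\sqrt{3n\rho^2/(2Lr)}\big)$. Thus $n\ge0.24\,Lr/\rho^2$. Finally, $\log M\le2r\log4$. ∎

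*Proof of Proposition 3.* Let $K=k/10$, $N=50k$ and $\mathcal Y=[N]^2$, and let $\psi_1,\psi_2$ be the two coordinates. Draw two independent lists $A_1,A_2$, each of $K$ i.i.d. uniform elements of $[N]$. Under $G_1$, the first coordinate is uniform on $[N]$ and the second is an entry of $A_2$ at an independent uniform index. Define $G_2$ symmetrically.

If $P=G_1$, then $\nu_k^{\psi_1}(P)\ge0.99$. A mixture with weight $\theta$ on $G_1$ has $\nu_k^{\psi_1}\le\theta+0.1$, so success requires $\theta>1/2$. If $P=G_2$, success requires $\theta<1/2$. The laws of the observations in the two cases must therefore be at total variation distance at least $1/3$.

Suppose $P=G_b$. With probability at least $1-n(n+n')/K$, no real sample shares its list index with another real sample or with a sample of $G_b$. Given indices with this property, the real samples are i.i.d. uniform on $[N]^2$ and independent of the generated ones. So both laws are within $n(n+n')/K$ of a common law. Hence $2n(n+n')/K\ge1/3$. ∎

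*Proof of Proposition 4.* As $U$ is continuous and not concave, there are $p_0,p_1\in\Delta$ with midpoint $\bar p$ such that
$$c=\tfrac12\big(U(p_0)+U(p_1)\big)-U(\bar p)>0.$$
Set $v(y,y')=\frac12-\frac14\langle\delta_y-\bar p,\delta_{y'}-\bar p\rangle\in[0,1]$. Then $V(q)=\frac12-\frac14\|q-\bar p\|_2^2$ is concave. With $B$ the batch size of $u$, choose $\varepsilon$ so that $B\sqrt{|\mathcal Y|\varepsilon}+\varepsilon<c/2$.

Let $X$ be uniform on $[N]$. In the first scenario, $P_x=\bar p$ for all $x$. In the second, $P_x=p_{b(x)}$ for independent fair bits $b(x)$. Given that no input repeats, the training set has the same law in both scenarios. For large $N$, the two laws are thus within $0.01$ in total variation. Moreover, in the second scenario $U(P)\ge U(\bar p)+c/2$ with probability at least $0.99$.

Success in the first scenario implies $\mathbb E\|Q_X-\bar p\|_2^2\le4\varepsilon$. This event then has probability at least $0.65$ in the second scenario. Since $U$ is $B$-Lipschitz in total variation, it implies
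$$U(Q)\le U(\bar p)+B\sqrt{|\mathcal Y|\varepsilon}<U(\bar p)+c/2-\varepsilon.$$
So the learner fails with probability at least $0.64$ on average over $b$, and hence for some $b$. ∎
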